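# Exponential inequalities and adaptive estimation of the fractional differencing coefficient for non-Gaussian linear processes

Claude

*Autonomous unpublished manuscript*

Risk bounds for data-driven log-periodogram regression rest on an exponential inequality that has been available only for Gaussian series. We determine its exact scope among linear processes with i.i.d. finite-variance innovations and a regular fractional filter. Sums of tapered log-periodogram ordinates with uniformly small weights have exponential moments of Gaussian type if and only if the innovations are sub-Gaussian and have a Hölder continuous distribution function. In that case we obtain matching upper and lower bounds, which give the moderate deviations at all scales. Neither a density nor pooling is required. We then show that the adaptive FEXP estimator, with $n^{-2}$ added to the periodogram, keeps its Gaussian risk bound whenever the innovations have a finite moment of order greater than 4. Lattice laws are allowed. For this estimator, the exponent 4 cannot be lowered.

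*Keywords:* adaptive estimation; exponential inequality; fractional differencing; linear processes; log-periodogram regression; moderate deviations

## 1. Introduction

Consider a real linear process

$$X_t=\sum_{j\in\mathbb Z}A_jZ_{t-j},\qquad A(x)=\sum_jA_je^{ijx}=(1-e^{ix})^{-d}A^*(x),\tag{1.1}$$

where $|d|<1/2$ and the $Z_t$ are independent copies of a variable $Z$ with mean zero and variance one. Its spectral density is $f=|A|^2/2\pi=e^{dg}f^*$, with $g(x)=-2\log|1-e^{ix}|$.

Since $\log f$ is linear in $d$, this parameter can be estimated by regressing the log-periodogram on $g$. The GPH estimator (Geweke and Porter-Hudak 1983) does so near the origin. The FEXP estimator (see Moulines and Soulier 1999) uses all frequencies and adds cosines to the regression. In both cases the stochastic error is a weighted sum of normalized log-periodogram ordinates $\epsilon_k$.

Choosing the bandwidth or the number of cosines by the method of Lepski (1990) requires tail bounds for many such sums. These were obtained by Giraitis *et al.* (2000) for the GPH estimator, and by Iouditsky, Moulines and Soulier (2001), hereafter IMS, for the FEXP estimator. Lemma 4.1 of IMS has the form

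$$\mathrm E\exp\Big(\sum_ks_k\epsilon_k\Big)\le C\exp\Big(\frac{1+\rho}2\,\psi'(m)\sum_ks_k^2\Big)\qquad\text{if }\max_k|s_k|\le\eta,\tag{1.2}$$

where $\psi$ is the digamma function and $m$ is the pooling number. It is proved by a change of Gaussian measure, and IMS identify the resulting restriction to Gaussian data as the price of the method. For other processes the Fourier coefficients are nearly uncorrelated but not independent. The logarithm also makes (1.2) sensitive to the probability that many of them are small at once.

Work on non-Gaussian series has addressed other questions. Velasco (2000), Faÿ and Soulier (2001) and Hurvich *et al.* (2002) proved central limit theorems under moment conditions and smoothness conditions on the law of $Z$. Faÿ (2010) bounded the mean square error of the GPH estimator with a deterministic bandwidth, assuming five moments and an integrability condition on the characteristic function. These results use Edgeworth expansions for a bounded number of frequencies at a time. Djellout *et al.* (2006) obtained moderate deviations for linear functionals of the periodogram. Adaptive estimators of other types have been studied for linear processes by Andrews and Sun (2004) and Bardet and Bibi (2012), with conclusions in probability or in distribution. To our knowledge, neither (1.2) nor the adaptive risk bound of IMS has been established outside the Gaussian case.

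We settle both questions for filters satisfying Assumption 1 below, apart from the borderline case of four moments. The two answers are different.

In Section 2 we show that an inequality of type (1.2) holds exactly when $Z$ is sub-Gaussian and has a Hölder continuous distribution function. The logarithm of the left-hand side is then evaluated from above and from below. The Gaussian constant needs a correction involving the fourth cumulant, and this correction vanishes for regression weights.

In Section 3 we show that the adaptive estimator needs much less. With a small floor under the periodogram, the risk bound of IMS holds with the same threshold and the same leading constant if $\mathrm E|Z|^\nu<\infty$ for some $\nu>4$. If $Z$ has three moments but lacks a moment of some order below 4, the bound fails by a power of $n$, even for fractional noise.

The main step is to enclose the logarithm between two smoother functions. The gaps are controlled by a joint density bound with the sharp Gaussian constant, and the smoother functions are treated by interpolating towards Gaussian innovations. Several tools are borrowed. The combination of Fourier inversion with the Brascamp–Lieb inequality goes back to Ball (1989) and was used for small-ball probabilities by Rudelson and Vershynin (2015). We use the smoothing along the interpolation as Götze (1991) did, and a moving exponent as in Gross (1975). Logarithmic Sobolev inequalities for restricted classes of functions appear in Gozlan *et al.* (2011). Heavy tails are handled by matching four moments, as in Tao and Vu (2011). The technical proofs occupy Sections 4–7.

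## 2. Exponential moments of the log-periodogram

Fix $M\ge1$, $\delta\in(0,1/2)$ and an integer $m\ge1$.

**Assumption 1.** *In (1.1), $|d|\le\delta$. The periodic function $A^*$ is differentiable outside $2\pi\mathbb Z$, and $M^{-1}\le|A^*(x)|\le M$ and $|xA^{*\prime}(x)|\le M$ for $0<|x|\le\pi$.*

Every stationary invertible FARIMA filter satisfies this assumption for some $M$ and $\delta$. Unlike the conditions of IMS, it restricts the phase of the filter, which plays no role for Gaussian processes.

**Assumption 2.** *There exist $c,C,\gamma>0$ such that $\mathrm Ee^{cZ^2}<\infty$ and $\mathrm P(|Z-y|\le x)\le Cx^\gamma$ for all $y\in\mathbb R$ and $x>0$.*

We use the taper $h_t=1-e^{2\pi it/n}$ of Hurvich and Chen (2000). Put $x_j=2\pi j/n$, $K=[(n-3)/4m]$ and $y_k=(2k-1)\pi/2K$. For $1\le k\le K$, define

$$\bar I_k=\frac1{4\pi n}\sum_{j=m(k-1)+1}^{mk}\Big|\sum_{t=1}^nh_tX_te^{itx_{2j}}\Big|^2,\qquad\epsilon_k=\log\frac{\bar I_k}{f(y_k)}-\psi(m).$$

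These are the definitions of IMS, except that $K$ may differ by one. We write $|s|$, $|s|_1$ and $|s|_\infty$ for the Euclidean, $\ell^1$ and maximum norms, and $\kappa_3,\kappa_4$ for the cumulants of $Z$. For a random variable $F$, put $\Lambda(F)=\log\mathrm Ee^F$. The constants $c$ and $C$ may change from line to line.

**Theorem 2.1.** *For any $m\geq 1$, the following statements are equivalent.*

*(i) Assumption 2 holds.*

*(ii) For the white noise $X=Z$, there exist $\eta>0$ and $C$ such that $\Lambda(\pm\eta\sum_k\epsilon_k)\le Cn$ for all large $n$.*

*(iii) $\mathrm EZ^4<\infty$, and for all $M$, $\delta$ and $\rho>0$ there exist $\eta>0$, $C$ and $n_0$ with the following property. For every filter satisfying Assumption 1, every $n\ge n_0$ and every $s\in\mathbb R^K$ with $|s|_\infty\le\eta$,*

$$\bigg|\Lambda\Big(\sum_ks_k\epsilon_k\Big)-\frac{\psi'(m)}2|s|^2-\frac{3\kappa_4}{4n}\Big(\sum_ks_k\Big)^2\bigg|\le\rho|s|^2+C.\tag{2.1}$$

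**Remarks.**

(i) Under Assumptions 1 and 2, inequality (1.2) holds for all contrasts, that is, when $\sum_ks_k=0$. It holds for all weights and all $\rho>0$ if and only if Assumption 2 holds and $\kappa_4\le0$. Here $n$ is large, and $\eta$ may depend on $M$, $\delta$ and the law of $Z$.

(ii) Assumption 2 does not imply Cramér's condition. For example, it is satisfied by the standardized Cantor distribution.

(iii) In (2.1), $|s|^2$ may be of order $n$. The Gärtner–Ellis theorem therefore gives the following result over the whole range of moderate deviations.

**Corollary 2.1.** *Let Assumptions 1 and 2 hold, and let $\beta=\beta^{(n)}$ be contrasts with $|\beta|=1$. If $\lambda_n\to\infty$ and $\lambda_n|\beta|_\infty\to0$, then, uniformly in the filter,*

$$\lambda_n^{-2}\log\mathrm P\Big(\sum_k\beta_k\epsilon_k>\lambda_n\sqrt{\psi'(m)}\Big)\longrightarrow-\frac12 .$$

Theorem 2.1 will be deduced from a result on general linear forms. Let $r=2m$, let $u_{kt}\in\mathbb R^r$, and put $W_k=\sum_tu_{kt}Z_t$ for $1\le k\le K$. Write $W=UZ$ and $\Gamma=UU^{\mathsf T}$. We assume that, for some $B\ge2$ and some numbers $\pi_t$,

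$$|u_{kt}|^2\le\pi_t\le\frac BK,\qquad\sum_t\pi_t\le B,\qquad\|\Gamma-I\|_{\rm HS}\le B,\qquad\Gamma\ge\frac IB,\tag{2.2}$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. For $w\in\mathbb R^r$ and $\tau>0$, define

$$\phi(w)=\log\frac{|w|^2}2-\psi(m),\qquad\ell_\tau(w)=\int_{\tau^{-2}}^\infty e^{-v|w|^2}\frac{dv}v,\qquad\phi_\tau=\phi+\ell_\tau .$$

The function $\phi_\tau$ is smooth, and

$$D\phi_\tau(w)=2w\int_0^{\tau^{-2}}e^{-v|w|^2}dv,\qquad|D^j\phi_\tau(w)|\le C_j(|w|^2+\tau^2)^{-j/2}\quad(j\ge1).\tag{2.3}$$

**Lemma 2.1.** *Under Assumption 1, $2\bar I_k/f(y_k)=|W_k|^2$, where $U$ satisfies (2.2) with $B=B(m,M,\delta)$. In particular, $\epsilon_k=\phi(W_k)$.*

*Let $U^0$ be the matrix obtained for $X=Z$. Its rows are supported on $\{1,\dots,n\}$, orthonormal, and orthogonal to constants. Moreover, $|u^0_{kt}|^2=m|h_t|^2/n$ for $1\le t\le n$, and $\sum_t|u_{kt}-u^0_{kt}|^2\le Bk^{-2}$.*

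**Proposition 2.1.** *Let (2.2) and Assumption 2 hold, and put*

$$V(s)=\psi'(m)|s|^2+\frac{\kappa_4}{r^2}\sum_t\Big(\sum_ks_k|u_{kt}|^2\Big)^2 .$$

*For each $\rho>0$ there exist $\eta>0$, $C$ and $K_0$, depending only on $\rho$, $r$, $B$ and the law of $Z$, such that*

$$\Big|\Lambda\Big(\sum_ks_k\phi(W_k)\Big)-\frac12V(s)\Big|\le\rho|s|^2+C\qquad\text{if }K\ge K_0\text{ and }|s|_\infty\le\eta .$$

*If $Z$ is only assumed sub-Gaussian, the same bound holds with $\phi_{1/K}$ in place of $\phi$, provided that $1+|s|^2\le\sqrt K$.*

These two results are proved in Sections 7 and 4 respectively.

We shall also use the Berry–Esseen bound of Bentkus (2005). Let $Y_t$ be independent centred vectors in $\mathbb R^r$ whose sum has covariance $\Sigma$. On convex sets, the law of the sum is within $C_r\sum_t\mathrm E|\Sigma^{-1/2}Y_t|^3$ of $N(0,\Sigma)$. Under (2.2) and with bounded third moments, this error is $O(K^{-1/2})$ for each $W_k$, also after one summand is deleted.

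**Proof of Theorem 2.1.** Assume (i). By Lemma 2.1, the sequence $t\mapsto\sum_ks_k(|u_{kt}|^2-|u^0_{kt}|^2)$ has $\ell^2$ norm at most $Cn^{-1/2}\sum_k|s_k|/k\le Cn^{-1/2}|s|$. Since $\sum_{t=1}^n|h_t|^4=6n$,

$$V(s)=\psi'(m)|s|^2+\frac{3\kappa_4}{2n}\Big(\sum_ks_k\Big)^2+O(n^{-1/2}|s|^2).\tag{2.4}$$

Thus (iii) follows from Proposition 2.1. Taking constant weights shows that (iii) implies (ii).

Now assume (ii). If $|Z_t-y|\le x$ for all $1\le t\le n$, then $\sum_k|W_k|^2\le nx^2$. By concavity, $\sum_k\epsilon_k\le K\log(Cx^2)$ on this event. Hence

$$\mathrm P(|Z-y|\le x)^n\,(Cx^2)^{-\eta K}\le e^{Cn},$$

which gives the Hölder condition.

For the tails, let $t=[n/2]$ and write $W_k=W_k'+u_{kt}Z_t$, where $|u_{kt}|\ge n^{-1/2}$. Given the other variables, $\exp(\eta\sum_k\epsilon_k)$ grows like $|Z_t|^{2\eta K}$. By Fubini's theorem, $Z$ has moments of all orders. The Berry–Esseen bound, and the Hölder condition applied to $Z_{t+1}$, now give

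$$\sup_v\mathrm P(|W_k'+v|\le x)\le C\min\{x+n^{-1/2},(x\sqrt n)^\gamma\}.$$

It follows that $\mathrm E\log_-|W_k'+v|\le C$, uniformly in $v$. Since $\log|v|\le\log_+|W_k'+v|+\log(1+|W_k'|)$, we obtain $\mathrm E[\epsilon_k\mid Z_t]\ge\log(Z_t^2/n)-C$. Jensen's inequality yields $\mathrm E(cZ^2/n)^{\eta K}\le e^{Cn}$. Thus $\|Z\|_{2\eta K}\le C\sqrt K$ for all large $K$, and $Z$ is sub-Gaussian. □

**Example 2.1** *Random circulant matrices.* Let $\lambda_k$, $1\le k<n/2$, be the eigenvalues at frequencies $x_k$ of the circulant matrix with first row $n^{-1/2}(Z_1,\dots,Z_n)$. Under Assumption 2, Proposition 2.1 applies to $\sum_ks_k(\log|\lambda_k|^2-\psi(1))$, with $V(s)=\pi^2|s|^2/6+\kappa_4(\sum_ks_k)^2/n$.

## 3. Adaptive estimation

For discrete innovations the periodogram may vanish, so we add $n^{-2}$ to it. Apart from this change, the estimator is that of IMS.

Let $\bar p=[K/\log^4n]$. For $1\le p\le\bar p$, regress $\log(\bar I_k+n^{-2})$ by least squares on $g(y_k)$ and $\cos(jy_k)$, $0\le j<p$. The coefficient of $g$ is

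$$\hat d_p=\sum_k\beta_{p,k}\log(\bar I_k+n^{-2}),\qquad\text{where }\sum_k\beta_{p,k}=0,\quad\sum_k\beta_{p,k}g(y_k)=1 .$$

The quantity $\sigma_p^2=\psi'(m)|\beta_p|^2$ is non-decreasing in $p$. Fix $\kappa>6$, and call $p$ admissible if

$$|\hat d_q-\hat d_p|\le\kappa\sigma_q\sqrt{\log K}\qquad\text{for all }p\le q\le\bar p .$$

Let $\hat p$ be the least admissible index, and put $\tilde d=\hat d_{\hat p}$.

Write $\log f^*(x)=\theta_0/\sqrt{2\pi}+\sum_{j\ge1}\theta_j\cos(jx)/\sqrt\pi$ and $\theta_p^*=\sum_{j\ge p}|\theta_j|$. As in IMS, the oracle order $p^*$ is the least $p$ such that $2\sqrt\pi\,\theta_p^*<\sigma_p\sqrt{\log K}$.

**Theorem 3.1.** *Suppose that $\mathrm E|Z|^\nu<\infty$ for some $\nu>4$. There exist $C$ and $n_0$, depending only on $m$, $M$, $\delta$, $\kappa$ and the law of $Z$, such that*

$$\mathrm E(\tilde d-d)^2\le2(1+\kappa)^2\sigma_{p^*}^2\log K+\frac Cn\tag{3.1}$$

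*for all $n\ge n_0$ and all filters that satisfy Assumption 1 and $p^*\le\bar p$.*

This is the bound proved for Gaussian processes in Theorem 4.1 of IMS. It gives the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$ when $\theta_p^*=O(p^{-\alpha})$, the rate $\log^2n/n$ for FARIMA processes, and the rate $\log n/n$ for fractional noise. The estimator uses no information on the smoothness or on the law of $Z$.

**Theorem 3.2.** *Let $A^*=1$ and $0<d<1/2$. Suppose that $\mathrm E|Z|^3<\infty$ and that $\mathrm E|Z|^\nu=\infty$ for some $\nu<4$. Then*

$$\limsup_{n\to\infty}n^a\,\mathrm E(\tilde d-d)^2=\infty\qquad\text{for every }a>\nu/2-1 .$$

Since $\nu/2-1<1$, the bound (3.1) fails in this case. The cause is a single large innovation occurring before the sample begins. Theorem 3.2 concerns this estimator and is not a minimax lower bound. We do not decide whether (3.1) holds when only $\mathrm EZ^4<\infty$ is assumed.

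To prove the theorems, write $\hat d_p-d=\xi_p+b_p$, where $b_p=\sum_k\beta_{p,k}\log f^*(y_k)$ and

$$\xi_p=\sum_k\beta_{p,k}\tilde\epsilon_k,\qquad\tilde\epsilon_k=\log\Big(\frac{|W_k|^2}2+\upsilon_k\Big)-\psi(m),\qquad\upsilon_k=\frac1{n^2f(y_k)}\in[cn^{-3},Cn^{-1}].$$

**Lemma 3.1.** *For large $n$ and $1\le p\le\bar p$, we have $\sigma_p^2\asymp p/n$ and $|b_p|\le\theta_p^*$. Moreover,*

$$|\beta_{p,k}|\le C\min\Big(\frac1k,\frac{p\log n}n\Big),\qquad\Big|\sum_{k\le l}\beta_{p,k}\Big|\le\frac{Cn}{pl}\quad(1\le l\le K).$$

**Proposition 3.1.** *Let Assumption 1 hold, let $\mathrm E|Z|^\nu<\infty$ for some $\nu>4$, and put $\Xi=\sup_t\pi_tZ_t^2$. Fix $x>0$ and a sufficiently small $\varepsilon>0$. For large $n$, uniformly in the filter and in $p\le\bar p$,*

$$\mathrm P\big(|\xi_p|>x\sigma_p\sqrt{\log K},\ \Xi\le n^{-5\varepsilon}\sigma_p\big)\le n^{-x^2/2+\varepsilon}.\tag{3.2}$$

The proofs are in Sections 7 and 6 respectively.

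**Proof of Theorem 3.1.** We have $\mathrm E\Xi^{\nu/2}\le C\sum_t\pi_t^{\nu/2}\le Cn^{1-\nu/2}$. Hence $\mathrm E\Xi^2\le Cn^{4/\nu-2}$, and this exponent is less than $-1$.

Choose $x\in(2,5/2)$ with $x+1<\kappa/2$. Let $\Omega$ be the event that $\Xi\le n^{-6\varepsilon}$ and that none of the events in (3.2) occurs. If $\varepsilon$ is small, then $\mathrm P(\Omega^c)\le n^{-1-c}$.

Since $|\beta_p|_1\le C\log n$ and $\mathrm E\bar I_k\le Cn$, every $L^q$ norm of $\max_p|\hat d_p|$ is $O(\log^2n)$. By Hölder's inequality, $\Omega^c$ contributes $o(1/n)$ to the risk.

On $\Omega$, let $p'$ be the least $p\ge p^*$ with $\sigma_p\ge n^{5\varepsilon}\Xi$. Since $\sigma_{\bar p}\asymp\log^{-2}n$, we have $p'\le\bar p$. Lemma 3.1 also gives $\sigma_{p'}\le\max(\sigma_{p^*},Cn^{5\varepsilon}\Xi)$. For every $q\ge p'$,

$$|\hat d_q-d|\le(x+1)\sigma_q\sqrt{\log K}.$$

Thus $p'$ is admissible and $\hat p\le p'$. Consequently,

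$$|\tilde d-d|\le(\kappa+x+1)\sigma_{p'}\sqrt{\log K}.$$

Finally, $(\kappa+7/2)^2\le2(1+\kappa)^2$, and $n^{10\varepsilon}\log n\,\mathrm E\Xi^2=o(1/n)$ for small $\varepsilon$. □

**Proof of Theorem 3.2.** Here $b_p=0$. By admissibility, $|\tilde d-\hat d_{\bar p}|\le\kappa\sigma_{\bar p}\sqrt{\log K}\to0$. We compute the effect of $Z_{-T}$ on $\xi_{\bar p}$, for $n\le T\le2n$.

We have $A_j=\pi^{-1}\sin(\pi d)\int_0^1\lambda^{j+d-1}(1-\lambda)^{-d}d\lambda$ for $j\ge0$, and

$$\sum_{t=1}^nh_te^{itx_j}\lambda^t=\frac{\lambda(1-\lambda^n)e^{ix_j}(1-e^{ix_1})}{(1-\lambda e^{ix_j})(1-\lambda e^{ix_{j+1}})}.$$

The reciprocal of the denominator is $(1-e^{ix_j})^{-2}\{1+O((1+n(1-\lambda))/j)\}$. The measure $\lambda^{T+d}(1-\lambda^n)(1-\lambda)^{-d}d\lambda$ has mass of order $n^{d-1}$, and $n(1-\lambda)$ has bounded mean under its normalization. Therefore

$$|u_{k,-T}|=c_{n,T}\,n^{-1/2}\big(n|1-e^{iy_k}|\big)^{d-2}\big(1+O(1/k)\big),\qquad c_{n,T}\asymp1 .$$

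Fix a small $\varepsilon>0$, and let $n^{1/2+3\varepsilon}<|z|\le n$. Put

$$\varrho_k=|z|\,c_{n,T}\,n^{-1/2}\big(n|1-e^{iy_k}|\big)^{d-2}.$$

Let $G$ be standard Gaussian in $\mathbb R^r$ and let $e$ be a unit vector. Define

$$F(\varrho)=\mathrm E\phi(G+\varrho e)=\log\frac{\varrho^2}2-\psi(m)+F_1(\varrho),\qquad F_1(\varrho)=\mathrm E\log|e+G/\varrho|^2 .$$

Because $\log|w|$ is subharmonic, $F$ is non-decreasing and $F_1$ is non-negative and non-increasing. In particular, $F$ is Lipschitz as a function of $\log\varrho$. By Jensen's inequality, $F_1(\varrho)\le\log(1+r/\varrho^2)$.

Given $Z_{-T}=z$, the vector $W_k$ has mean $zu_{k,-T}=O(\sqrt n)$ and covariance $I+O(1/k)$. On balls, its law is therefore within $C(n^{-1/2}+1/k)$ of the law of $G+zu_{k,-T}$. The variable $\tilde\epsilon_k$ is a monotone function of $|W_k|$ and is $O(\log n)$ on $\{|W_k|\le n\}$. The complement of this set contributes $O(n^{-1/2})$ to the mean, as does the removal of $\upsilon_k$ in the Gaussian expectation. Hence

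$$\mathrm E[\tilde\epsilon_k\mid Z_{-T}=z]=F(\varrho_k)+O\big((n^{-1/2}+1/k)\log n\big).$$

By Lemma 3.1, the sum of these error terms against $|\beta_{\bar p,k}|$ tends to zero.

Now $\log\varrho_k^2$ equals $(2-d)g(y_k)$ plus a constant, so its weighted sum is exactly $2-d$. For $k\le n^\varepsilon$ we have $F_1(\varrho_k)\le Cn^{-2\varepsilon}$. The whole sequence $F_1(\varrho_k)$ is monotone and $O(\log n)$. Summation by parts over $k>n^\varepsilon$ then shows that $\sum_k\beta_{\bar p,k}F_1(\varrho_k)=O(n^{-\varepsilon}\log^5n)$. Thus, uniformly in $T$ and $z$,

$$\mathrm E[\tilde d-d\mid Z_{-T}=z]=2-d+o(1)\ge1 .$$

Let $\mathcal N$ count the $T\in[n,2n]$ with $n^{1/2+3\varepsilon}<|Z_{-T}|\le n$. Then $\mathrm E[(\tilde d-d)\mathcal N]\ge\mathrm E\mathcal N$. By the Cauchy–Schwarz inequality,

$$\mathrm E(\tilde d-d)^2\ge\frac{\mathrm E\mathcal N}{1+\mathrm E\mathcal N}.$$

For any $\nu'>\nu$, we have $\mathrm P(|Z|>y)\ge y^{-\nu'}$ for arbitrarily large $y$, whereas $\mathrm P(|Z|>n)\le Cn^{-3}$. Take $\nu'$ close to $\nu$ and $\varepsilon$ small. Then $\mathrm E\mathcal N\ge cn^{1-\nu'(1/2+3\varepsilon)}$ along a subsequence, which proves the theorem. □

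## 4. Proof of Proposition 2.1

It is enough to treat finitely many indices $t$. Indeed, all sufficiently long truncations of $U$ satisfy (2.2) with $2B$. By Fatou's lemma, the bound for negative weights shows that $W_k\ne0$ almost surely. The bound for $2s$ supplies the uniform integrability needed to pass to the limit.

From now on, $G$ is standard Gaussian in $\mathbb R^r$ and $\gamma_\tau$ is the density of $\tau G$. We need three lemmas. The first does not assume that the law of the innovations is continuous.

**Lemma 4.1.** *Let (2.2) hold. Let the $Z_t$ be independent and centred, with variance one and uniformly bounded third absolute moments. Let $0<\tau\le1$.*

*(a) For each $\varepsilon>0$ there exist $c,C>0$ such that, if $q_k\ge0$ are functions with $\mathcal M=(2\pi)^{-r/2}\sum_k\int q_k\le cK\tau^r$, then*

$$\mathrm E\prod_k\{1+q_k*\gamma_\tau(W_k)\}\le Ce^{(1+\varepsilon)\mathcal M}.$$

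*(b) There exist $c,C>0$ with the following property. Let $\varsigma_k\ge\tau$, $z_k\ge0$ and $J=\max_kz_k/\varsigma_k^2$. If $\mathcal M=e^J\sum_kz_k\log(2+1/\varsigma_k)\le cK\tau^2$, then for all $w_k\in\mathbb R^r$,*

$$\Lambda\Big(\sum_k\frac{z_k}{|W_k+w_k|^2+\varsigma_k^2}\Big)\le C(1+\mathcal M).$$

**Proof.** Let $\varphi$ be the characteristic function of one of the $Z_t$. For a fixed $c>0$, we first show that

$$\int|\varphi(ay)|^{1/a^2}e^{-c\tau^2y^2}dy\le\sqrt{2\pi}+Ca/\tau,\qquad0<a\le1.\tag{4.1}$$

This is trivial for $a\ge1/2$, so let $a<1/2$. On some fixed interval $|x|\le a_0$ we have $|\varphi(x)|\le e^{-x^2/2+C|x|^3}\le e^{-x^2/4}$. The range $|ay|\le a_0$ therefore contributes at most $\sqrt{2\pi}+Ca$.

For the rest, let $q=[1/(2a^2)]$. The function $|\varphi|^{2q}$ is non-negative and positive definite. Its integral against a translate of $(1-|x|/a_0)_+$ is thus largest when the translate is centred at zero. Hence its integral over any interval of length $a_0$ is at most $Ca$. The remaining part of (4.1) is then at most $C\sum_{j\ge1}\exp(-c\tau^2j^2a_0^2/a^2)\le Ca/\tau$.

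Next, let $S\subset\{1,\dots,K\}$ have $l$ elements, and let $\Gamma_S$ be the corresponding block of $\Gamma$. Write $\Gamma_S^{-1/2}(u_{kt})_{k\in S}=a_te_t$, with $a_t\ge0$ and $|e_t|=1$, and discard the indices with $a_t=0$. Then

$$\sum_ta_t^2e_te_t^{\mathsf T}=I,\qquad\sum_ta_t^2=rl,\qquad a_t^2\le\min(1,B^2l/K).$$

Under the first identity, the Brascamp–Lieb inequality in the form given by Ball (1989) states that

$$\int\prod_tF_t(\langle\xi,e_t\rangle)^{a_t^2}d\xi\le\prod_t\Big(\int F_t\Big)^{a_t^2}\qquad(F_t\ge0).$$

Let the $G_k$ be independent copies of $G$. In the Fourier inversion formula for the density of $(W_k+\tau G_k)_{k\in S}$, change variables by $\Gamma_S^{1/2}$. The Gaussian factor is then at most $\exp(-c\tau^2\sum_ta_t^2\langle\xi,e_t\rangle^2)$. Taking for $F_t$ the integrand of (4.1), we find that the density is bounded by

$$(\det\Gamma_S)^{-1/2}(2\pi)^{-rl/2}\big(1+C\sqrt{l/K}/\tau\big)^{rl}.$$

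By (2.2), $(\det\Gamma_S)^{-1/2}\le e^{C\sqrt l}$. Expanding the product in (a), we bound its expectation by

$$\sum_{l=0}^K\frac{\mathcal M^l}{l!}\,e^{C\sqrt l}\big(1+C\sqrt{l/K}/\tau\big)^{rl}.$$

For $l\le c'K\tau^2$ with $c'$ small, the term is at most $C\{(1+\varepsilon)\mathcal M\}^l/l!$. For larger $l$, since $r\ge2$ and $l\le K$, it is at most

$$\Big\{\frac{C\mathcal M}l\Big(\frac l{K\tau^2}\Big)^{r/2}\Big\}^l\le\Big(\frac{C\mathcal M}{K\tau^r}\Big)^l\le2^{-l}.$$

This proves (a).

For (b), keep only two coordinates of each $W_k+w_k$. This increases the sum and reduces the problem to $r=2$. Put $q^{(j)}(w)=1_{\{|w|\le j\}}/(|w|^2+\varsigma_k^2)$. Then

$$\frac1{|w|^2+\varsigma_k^2}\le1+q^{(1)}(w),\qquad e^{z_kq^{(1)}}\le1+e^Jz_kq^{(1)},\qquad q^{(1)}\le Cq^{(2)}*\gamma_\tau .$$

Since $\int q^{(2)}\le C\log(2+1/\varsigma_k)$, the result follows from (a) applied to translates. □

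**Lemma 4.2.** *Under (2.2) and Assumption 2, there exists $c_0\in(0,1]$ such that, for all $v_k\ge0$,*

$$\mathrm E\exp\Big(-\sum_kv_k|W_k|^2\Big)\le\prod_k(1+v_k/B)^{-c_0}.$$

**Proof.** Since $Z$ is sub-Gaussian and centred, there is $a\in(0,1]$ such that $\mathrm Ee^{4ayZ-2ay^2}\le1$ for all $y$. By the Cauchy–Schwarz inequality, for $q\ge0$,

$$\mathrm E\exp\{aZ^2-(q+a)(Z-y)^2\}\le\big(\mathrm Ee^{-2q(Z-y)^2}\big)^{1/2}\le(1+q/a)^{-c}.\tag{4.2}$$

The last inequality follows from the Hölder condition. Indeed, uniformly in $y$, the second expectation is at most $1-c\min(q,1)$ and at most $Cq^{-\gamma/2}$.

Write $\sum_kv_k|W_k|^2=Z^{\mathsf T}QZ$. The Cholesky decomposition gives

$$Z^{\mathsf T}(Q+aI)Z=\sum_t(q_t+a)(Z_t-Y_t)^2,$$

where $Y_t$ is a linear function of the earlier variables, $q_t\ge0$, and $\prod_t(1+q_t/a)=\det(I+Q/a)$. Integrating the variables in reverse order and using (4.2), we obtain $\mathrm Ee^{-Z^{\mathsf T}QZ}\le\det(I+Q)^{-c}$. Finally, $\Gamma\ge I/B$ implies that $\det(I+Q)\ge\prod_k(1+v_k/B)^r$. □

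**Lemma 4.3.** *Let (2.2) hold and let $Z$ be sub-Gaussian. There exists $L_0\ge1$ such that, for each $\rho>0$, there are $\eta>0$ and $C$ with the following property. Suppose that*

$$K^{-1/2}\le\sigma\le\alpha_k\le\eta,\qquad\sum_k\alpha_k^2\le4N,\qquad N=K\sigma^2 .$$

*Let the $f_k$ be even smooth functions with $|D^jf_k(w)|\le\alpha_k(|w|^2+L_0\alpha_k)^{-j/2}$ for $1\le j\le5$. Put $\bar b_t=\sum_k\mathrm ED^2f_k(G)[u_{kt},u_{kt}]$. Then*

$$\bigg|\Lambda\Big(\sum_kf_k(W_k)\Big)-\sum_k\mathrm Ef_k(G)-\frac12\sum_k\operatorname{var}f_k(G)-\frac{\kappa_4}8\sum_t\bar b_t^2\bigg|\le\rho N+C .$$

This lemma is proved in Section 5.

**Proof of Proposition 2.1.** Put $N=1+|s|^2$, $\sigma=\sqrt{N/K}$ and $\bar s_k=|s_k|+\sigma$. Then $\sum_k\bar s_k^2\le4N$ and $\sum_k\bar s_k\le2K\sigma$. By choosing $\eta$ small and $K_0$ large, we can make $\max_k\bar s_k$ as small as we wish. The symbol $o(1)$ refers to this limit. We write $\mathcal E$ for any quantity which, for each $\rho'>0$, is bounded in absolute value by $\rho'N+C(\rho')$ once $\max_k\bar s_k$ is small enough.

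Fix $\varepsilon\in(0,1/4)$ and a large $L$, to be chosen in terms of $\varepsilon$. Define

$$\tau_k'=\varepsilon\bar s_k^{1/r},\qquad\tau_k=L\bar s_k^{1/r},\qquad\tau_*=\sigma^{3/(2r)},\qquad J=2\log(L/\varepsilon).$$

*Step 1: the singularity.* Let $R=\sum_k\bar s_k\ell_{\tau_k'}(W_k)$. We claim that, for each fixed $\lambda>0$,

$$\Lambda(\lambda R)\le C\lambda\varepsilon^rN+\mathcal E,\tag{4.3}$$

with $C$ independent of $\lambda$ and $\varepsilon$. For $z,y\ge0$, the derivative in $v$ of $\exp(z\int_1^ve^{-xy}dx/x)$ is at most $zv^{z-1}e^{-vy}$. Hence, for $0\le\tau'\le\tau$ and with $\ell_0=0$,

$$\exp\{z(\ell_\tau-\ell_{\tau'})(w)\}\le1+z\int_1^{(\tau/\tau')^2}v^{z-1}e^{-v|w|^2/\tau^2}dv.\tag{4.4}$$

Let $\tau_0=\sigma^{2/c_0}$, which is eventually smaller than every $\tau_k'$. Write $\ell_{\tau_k'}=\ell_{\tau_0}+(\ell_{\tau_k'}-\ell_{\tau_0})$. By the Cauchy–Schwarz inequality we may treat the two parts separately, with weights $z_k=2\lambda\bar s_k=o(1)$.

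For the first part, apply (4.4), expand the product and use Lemma 4.2. This gives

$$\Lambda\Big(\sum_kz_k\ell_{\tau_0}(W_k)\Big)\le CK\tau_0^{2c_0}=C\sigma^2N .$$

For the second part, bound $e^{-v|w|^2/\tau_k'^2}$ in (4.4) by $e^{-|w|^2/2\varsigma^2}$, where $\varsigma^2=\tau_k'^2/v+\tau_*^2$. The latter function equals $q*\gamma_{\tau_*}$ for some $q\ge0$ with $(2\pi)^{-r/2}\int q=\varsigma^r$. The total mass in Lemma 4.1(a) is therefore at most

$$C\sum_k\big\{z_k\tau_k'^{\,r}+\tau_*^r(\tau_0^{-2z_k}-1)\big\}\le C\lambda(\varepsilon^r+\sigma^{1/4})N,$$

because eventually $\tau_0^{-2z_k}-1\le z_k\sigma^{-1/4}$. Since $N=\sigma^{1/2}K\tau_*^r$, that lemma applies, and (4.3) follows.

*Step 2: the two envelopes.* Define

$$f_k^\pm(w)=s_k\phi_{\tau_k}(w)\pm2J\bar s_ke^{-|w|^2/\tau_k^2},\qquad p_k^\pm=\pm(f_k^\pm-s_k\phi_{\tau_k'}).$$

Since $0\le\ell_{\tau_k}-\ell_{\tau_k'}\le Je^{-|w|^2/\tau_k^2}$, the function $w\mapsto e^{|w|^2}p_k^\pm(\tau_kw)/\bar s_k$ takes values in $[J,3J]$. It is Lipschitz, with a constant depending only on $L/\varepsilon$. As $\tau_*/\tau_k=o(1)$, Jensen's inequality applied to $\log p_k^\pm$ gives $p_k^\pm\le(1+o(1))\,p_k^\pm*\gamma_{\tau_*}$. For fixed $\lambda>0$, it follows that

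$$e^{\lambda p_k^\pm}\le1+(1+o(1))\lambda\,p_k^\pm*\gamma_{\tau_*}.$$

Also $(2\pi)^{-r/2}\int p_k^\pm=(1+o(1))\mathrm Ep_k^\pm(G)$, and $\sum_k\mathrm Ep_k^\pm(G)\le CJL^rN$. Lemma 4.1(a), applied with an arbitrarily small tolerance, yields

$$\Lambda\Big(\lambda\sum_kp_k^\pm(W_k)\Big)\le\lambda\sum_k\mathrm Ep_k^\pm(G)+\mathcal E.\tag{4.5}$$

This is where the sharp constant in that lemma is needed.

*Step 3: the smooth parts.* Let $0<\lambda\le2$. By (2.3), for $1\le j\le 5$,

$$|D^j(\lambda f_k^\pm)(w)|\le\alpha_k(|w|^2+\tau_k^2)^{-j/2},\qquad\alpha_k=C_1J\bar s_k,$$

where $C_1\ge1$ depends only on $r$. Choose $L$ such that $L^2\ge L_0C_1J$. Then $\tau_k^2\ge L_0\alpha_k$, and Lemma 4.3 applies with $C_1J\sigma$ in place of $\sigma$.

The $L^2$ norm of $f_k^\pm(G)-s_k\phi(G)$ is $o(\bar s_k)$. Integration by parts gives $\mathrm ED^2f_k^\pm(G)=\mathrm E[f_k^\pm(G)(GG^{\mathsf T}-I)]$. Moreover, $\mathrm E\phi(G)=0$, $\operatorname{var}\phi(G)=\psi'(m)$ and $\mathrm E[\phi(G)(GG^{\mathsf T}-I)]=(2/r)I$. Hence

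$$\Lambda\Big(\lambda\sum_kf_k^\pm(W_k)\Big)=\lambda\sum_k\mathrm Ef_k^\pm(G)+\frac{\lambda^2}2V(s)+\mathcal E.\tag{4.6}$$

*Step 4: conclusion.* Put $F=\sum_ks_k\phi(W_k)$, $F^\pm=\sum_kf_k^\pm(W_k)$ and $P^\pm=\sum_kp_k^\pm(W_k)$. Then $F\le F^-+P^-+R$ and $F^+\le F+P^++R$. With $\lambda=1-2\varepsilon$, Hölder's inequality gives

$$\Lambda(F)\le\lambda\Lambda(F^-/\lambda)+\varepsilon\Lambda(P^-/\varepsilon)+\varepsilon\Lambda(R/\varepsilon),$$

$$\Lambda(\lambda F^+)\le\lambda\Lambda(F)+\varepsilon\Lambda(\lambda P^+/\varepsilon)+\varepsilon\Lambda(\lambda R/\varepsilon).$$

Insert (4.3), (4.5) and (4.6). The Gaussian means combine into $\sum_ks_k\mathrm E\ell_{\tau_k'}(G)=O(\varepsilon^rN)$. Since $|V(s)|\le CN$, we obtain

$$|\Lambda(F)-V(s)/2|\le C\varepsilon N+\mathcal E,$$

with $C$ independent of $\varepsilon$. This proves the first assertion.

For the second, take $\tau_0=1/K$, which lies in $[\sigma^4,\sigma^2]$. Replace $\phi$ by $\phi_{\tau_0}$ in $F$, and $\ell_{\tau_k'}$ by $\ell_{\tau_k'}-\ell_{\tau_0}$ in $R$. The first part of Step 1, which is the only use of Lemma 4.2, then disappears. The rest of the proof is unchanged. □

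## 5. Proof of Lemma 4.3

Let $D(\mu\mid P)$ denote relative entropy. We use the entropy inequality

$$\mathrm E_\mu T\le D(\mu\mid P)+\log\mathrm E_Pe^T.\tag{5.1}$$

We also use the subadditivity of entropy, the Gaussian logarithmic Sobolev inequality and Herbst's argument; see Boucheron *et al.* (2013, Chapters 4 and 5). Put $\chi(x)=\min(x^2,|x|^3)$.

**Lemma 5.1.** *Let $P$ be the sub-Gaussian law of $Z$. There exist $c_1,C>0$ with the following property. Let $h$ and $v$ be functions on $\mathbb R$ such that*

$$|h''(z)|\le v(z)\le c_1,\qquad v(z)\le(1+|z-z'|)^2v(z')\qquad\text{for all }z,z'.$$

*Let $P_h$ be the probability proportional to $e^hP$, with expectation $\mathrm E_h$. Then*

$$D(P_h\mid P)\le C\,\mathrm E_h[h'^2+v^2].\tag{5.2}$$

*If also $|h'''|\le\vartheta v$ for a constant $\vartheta$, then*

$$\Big|\mathrm E_h\big[Zh'-h'^2-h''-\tfrac32\kappa_3h'h''-\tfrac12\kappa_4h''^2\big]\Big|\le C\,\mathrm E_h[\chi(h')+v^3+\vartheta v].\tag{5.3}$$

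**Proof.** Assume that $h(0)=0$, and put $a=h'(0)$, $b=h''(0)$ and $v_0=v(0)$. By Jensen's inequality, $\mathrm Ee^h\ge e^{-c_1/2}$. For small $c$ and $c_1\le c$, we also have $c\,\mathrm E_hZ^2\le\log\mathrm E_he^{cZ^2}\le C(1+a^2)$.

Suppose first that $|a|\ge1$. The left-hand sides of (5.2) and (5.3) are then $O(a^2)$. If $c_1$ is small, $\mathrm E_h(h'-a)^2\le c_1^2\mathrm E_hZ^2\le a^2/16$. Thus $|h'|\ge|a|/2$ with $P_h$-probability at least $3/4$, and $a^2\le C\mathrm E_h\chi(h')$. Both bounds follow.

Suppose now that $|a|\le1$. The density of $P_h$ with respect to $P$ is at most $Ce^{|z|+c_1z^2/2}$, and it is bounded below on $[-2,2]$. Consequently, for $j=1,2,3$,

$$v_0^j\le C\mathrm E_hv^j,\qquad|a|^j\le C\mathrm E_h[\min(|h'|,1)^j+v^j].$$

Since $|h(z)|\le|az|+v_0(1+|z|)^4$, we have $D(P_h\mid P)\le C\mathrm E(e^h-1)^2\le C(a^2+v_0^2)$. This gives (5.2).

The function $h$ and its first two derivatives differ from those of $az+bz^2/2$ by $O(\vartheta v_0(1+|z|)^5)$. Replacing $h$ by this polynomial changes the left-hand side of (5.3) by $O(\vartheta v_0)$. For the polynomial,

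$$\mathrm E_hZ=a+\tfrac12\kappa_3b+O(a^2+b^2),\qquad\mathrm E_hZ^2=1+\kappa_3a+\tfrac12(\kappa_4+2)b+O(a^2+b^2).$$

On substitution, all terms of degree at most two cancel, leaving $O(|a|^3+|b|^3)$. □

**Proof of Lemma 4.3.** Let $\tilde W=U\tilde Z$, where $\tilde Z$ is an independent standard Gaussian vector. For $0\le\theta\le1$ and $1/2\le\lambda\le2$, put

$$\Phi(\theta,\lambda)=\Lambda\Big(\lambda\sum_kf_k(\sqrt\theta\,W_k+\sqrt{1-\theta}\,\tilde W_k)\Big).$$

We must evaluate $\Phi(1,1)$. We shall repeatedly use the bounds

$$N\ge1,\qquad\sum_k\alpha_k\le2K\sigma,\qquad\|U\|\le C,\qquad\sum_t\pi_t^j\le CK^{1-j}\quad(1\le j\le3).$$

*Step 1: smoothing.* Let $\tau^2=(1-\theta)/B$. The vector $\sqrt{1-\theta}\,\tilde W$ is distributed as the sum of a Gaussian vector $Y$ with covariance $(1-\theta)(\Gamma-I/B)$ and an independent one with covariance $\tau^2I$. Integrating out the latter gives $\Phi(\theta,\lambda)=\Lambda(H)$, where

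$$H=\sum_kg_k(W_k'),\qquad W_k'=\sqrt\theta\,W_k+Y_k,\qquad g_k=\log(e^{\lambda f_k}*\gamma_\tau).$$

The $g_k$ are even. For small $\eta$, and with constants depending only on $r$,

$$|D^jg_k(w)|\le C\alpha_k(|w|^2+\tau^2+L_0\alpha_k)^{-j/2}\quad(1\le j\le5),\qquad g_k=\lambda f_k*\gamma_\tau+O(\alpha_k^2).\tag{5.4}$$

To see this, fix $w$ and put $\varsigma^2=L_0\alpha_k$. Rescale $w$, $\tau$ and $\varsigma$ so that $|w|^2+\tau^2+\varsigma^2=1$, and subtract from $f_k$ its value at a unit vector. The gradient bound gives $|f_k(v)|\le C\alpha_k(1+|\log(|v|+\varsigma)|)$. Hence $|e^{\lambda f_k(v)}-1|\le C\alpha_k(|v|+|v|^{-1})$.

We claim that the derivatives of order $0,\dots,5$ of $(e^{\lambda f_k}-1)*\gamma_\tau$ at $w$ are $O(\alpha_k)$. If $\tau\ge1/2$, differentiate the kernel. Otherwise $|w|^2+\varsigma^2\ge3/4$, and we split the function by a smooth cut-off equal to one near $w$ and supported in $|v-w|\le1/2$. The inner part has derivatives $O(\alpha_k)$. For the outer part, we again differentiate the kernel. Taking logarithms proves the first bound in (5.4). The second follows in the same way from a second-order expansion of the exponential.

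Define

$$R_k^2=|W_k'|^2+\tau^2+L_0\alpha_k,\qquad S_j=\sum_k\alpha_k^jR_k^{-2}\quad(j=1,2),$$

and let $\partial_t$ denote differentiation in $Z_t$. By (5.4),

$$|\partial_t^2H|\le v_t:=C\theta\pi_tS_1,\qquad|\partial_t^3H|\le\frac{\sqrt{\pi_t}}\tau\,v_t,\qquad\sum_t(\partial_tH)^2\le CS_2.\tag{5.5}$$

Since $S_1\le K/L_0$, we can fix $L_0$ so that $v_t\le c_1$. For small $\eta$ we have $R_k^2\ge K^{-1/2}\ge\pi_t$. As a function of $Z_t$, $v_t$ therefore satisfies the conditions of Lemma 5.1.

Let $P$ now denote the law of $(Z,Y)$, and let $\mu$ be proportional to $e^HP$. Gaussian integration by parts in $\tilde Z$ gives

$$\partial_\theta\Phi=\frac1{2\theta}\sum_t\mathrm E_\mu\big[Z_t\partial_tH-(\partial_tH)^2-\partial_t^2H\big].\tag{5.6}$$

Lemma 5.1 applies to each term, conditionally on the other variables.

*Step 2: $\theta$ close to one.* Let $\theta\ge1/2$ and $\mathcal D=\lambda\partial_\lambda\Phi-\Phi$. This is the relative entropy of the tilted law before the last Gaussian vector is integrated out, so $D(\mu\mid P)\le\mathcal D$. By (5.3), (5.5) and (5.6),

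$$|\partial_\theta\Phi|\le C\,\mathrm E_\mu\Big[S_2+\frac{S_1^2}K+\frac{S_1}{\tau\sqrt K}\Big].$$

Put $l=\log(2+1/\tau)$. Apply Lemma 4.1(b) conditionally on $Y$, with $\varsigma_k^2=\tau^2+\alpha_k$ and with $\sqrt\sigma$ as the smoothing scale. For a small constant $c$, we obtain

$$\Lambda(cS_2/l)\le CN,\qquad\Lambda(cS_1/l)\le CK\sigma .$$

By (5.1), $\mathrm E_\mu S_2\le Cl(N+\mathcal D)$ and $\mathrm E_\mu(S_1-C'lK\sigma)_+\le Cl(1+\mathcal D)$ for a suitable $C'$. Since $S_1\le K$, the second bound gives $\mathrm E_\mu S_1^2/K\le Cl^2(N+\mathcal D)$. Hence

$$|\partial_\theta\Phi|\le\omega(\theta)(N+\mathcal D),\qquad\omega(\theta)=Cl^2/\tau .$$

The function $\omega$ is integrable near $\theta=1$. Choose $\theta_1$ so close to one that $\varepsilon=\int_{\theta_1}^1\omega\le1/2$, and put $\lambda_\pm(\theta)=\exp(\pm\int_\theta^1\omega)$. The derivative of $\Phi(\theta,\lambda_\pm(\theta))/\lambda_\pm(\theta)$ is $(\partial_\theta\Phi\mp\omega\mathcal D)/\lambda_\pm$. Integration yields

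$$e^{\varepsilon}\Phi(\theta_1,e^{-\varepsilon})-2\varepsilon N\le\Phi(1,1)\le e^{-\varepsilon}\Phi(\theta_1,e^{\varepsilon})+2\varepsilon N.\tag{5.7}$$

*Step 3: $\theta\le\theta_1$.* In this step, constants may depend on $\theta_1$. Thus $|D^jg_k|\le C\alpha_k$ and $S_1\le CK\sigma$. Represent $Y$ as a linear image, of bounded norm, of a standard Gaussian vector. Let $\nabla$ be the gradient with respect to $Z$ and this vector. Call a function $T$ *regular* if

$$|\nabla T|^2\le CN,\qquad|\partial_t^2T|\le C\pi_tK\sigma\quad\text{for all }t.$$

For small $\eta$, the second bound is at most $c_1$, and the sum of its squares is $O(N)$. Apply subadditivity of entropy, using (5.2) for the $Z_t$ and the logarithmic Sobolev inequality for the Gaussian coordinates. For $|x|\le1$, the law tilted by $e^{xT}$ then has relative entropy at most $Cx^2N$. In particular $D(\mu\mid P)\le CN$, because $H$ is regular. Herbst's argument and (5.1) give, for every regular $T$,

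$$\Lambda(x(T-\mathrm ET))\le Cx^2N\quad(|x|\le1),\qquad\mathrm E_\mu|T-\mathrm ET|\le CN.\tag{5.8}$$

Write $\partial_tH=\sqrt\theta\,a_t$ and $\partial_t^2H=\theta b_t$, so that

$$a_t=\sum_kDg_k(W_k')[u_{kt}],\qquad b_t=\sum_kD^2g_k(W_k')[u_{kt},u_{kt}].$$

Then $|a|^2\le CN$ and $|b_t|+|\bar b_t|\le C\pi_tK\sigma$. The vector $W_k'$ has covariance $\Gamma_{kk}-\tau^2I$. Lindeberg replacement in this single block gives

$$|\mathrm EDg_k(W_k')|\le C\alpha_kK^{-1/2},$$

$$|\mathrm ED^2g_k(W_k')-\lambda\mathrm ED^2f_k(G)|\le C\alpha_k(K^{-1/2}+\|\Gamma_{kk}-I\|+\alpha_k).\tag{5.9}$$

The first bound uses the oddness of $Dg_k$. For the second, we change the Gaussian covariance to $(1-\tau^2)I$, integrate by parts and use the last part of (5.4). We now establish three estimates.

First, $b_t/\pi_t$ is regular. By (5.8) and (5.9), $\mathrm E_\mu|b_t-\lambda\bar b_t|\le C\pi_tN$. Hence

$$\mathrm E_\mu\sum_t(b_t-\lambda\bar b_t)^2\le C\sum_t\pi_t^2K\sigma N\le C\eta N.\tag{5.10}$$

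Second, $\sum_ta_t\bar b_t=\sum_kDg_k(W_k')[(U\bar b)_k]$, and $|U\bar b|^2\le CN$. This sum divided by $\eta$ is therefore regular. The sum itself has mean $O(NK^{-1/2})$. Hence

$$\Big|\mathrm E_\mu\sum_ta_t\bar b_t\Big|\le C\eta N.\tag{5.11}$$

Third, let $\Psi=\sum_t\zeta(a_t)$, where $\zeta(x)=x^4/(1+x^2)$. The Jacobian of the vector $a$ has operator norm $O(\eta)$. Also $|\partial_ta|^2\le C\pi_tN$ and $|\partial_t^2a|\le C\pi_t\sqrt N$. Since $|\zeta'(x)|\le C|x|$ and $|\zeta''|\le C$,

$$|\nabla\Psi|^2\le C\eta^2N,\qquad|\partial_t^2\Psi|\le C\pi_tN\le C\eta\pi_tK\sigma .$$

Thus $\Psi/\eta$ is regular. Each $a_t/\sqrt{\pi_t}$ is also regular and has mean $O(\sqrt N)$. Taking $x=\pm N^{-1/2}$ in (5.8), we find that $\mathrm E\Psi\le\sum_t\mathrm Ea_t^4\le CN^2/K\le C\eta N$. Therefore $\mathrm E_\mu\Psi\le C\eta N$. As $\chi(x)\le C|x|\sqrt{\zeta(x)}$,

$$\mathrm E_\mu\sum_t\chi(a_t)\le C\sqrt\eta\,N.\tag{5.12}$$

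Now insert (5.3) into (5.6) and use (5.10)–(5.12), together with $\chi(\sqrt\theta\,a_t)\le\theta\chi(a_t)$. The remaining errors satisfy $\sum_tv_t^3\le C\theta\eta N$ and $\sum_t\sqrt{\pi_t}\,v_t\le C\theta\sqrt N$. Uniformly for $\theta\le\theta_1$, we obtain

$$\partial_\theta\Phi=\frac{\kappa_4\lambda^2\theta}4\sum_t\bar b_t^2+O(\sqrt\eta\,N+\sqrt N).\tag{5.13}$$

*Step 4: the Gaussian endpoint.* At $\theta=0$, $H$ is a function of $Y$ alone. Move $\Gamma$ along the segment that joins it to $I$. Up to sign, the derivative of $\Phi(0,\lambda)$ along this segment is

$$\tfrac12\mathrm E_\mu\big[\operatorname{tr}\{(\Gamma-I)D^2H\}+\langle DH,(\Gamma-I)DH\rangle\big].$$

The trace is $O(\sqrt N)$, because $\|D^2H\|_{\rm HS}\le C\sqrt N$. The function $T=|(\Gamma-I)DH|$ is $C\eta$-Lipschitz. Since $\mathrm E\,DH=0$, the Gaussian Poincaré inequality and (2.2) give $\mathrm ET^2\le C\eta^2$. Gaussian concentration and (5.1), with $D(\mu\mid P)\le CN$, then give $\mathrm E_\mu T\le C\eta\sqrt N$. As $|DH|\le C\sqrt N$, the derivative is $O(\eta N+\sqrt N)$.

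For $\Gamma=I$ the blocks are independent. Since $|f_k(G)-\mathrm Ef_k(G)|\le C\alpha_k(1+|\log|G||)$, a Taylor expansion yields

$$\Phi(0,\lambda)=\lambda\sum_k\mathrm Ef_k(G)+\frac{\lambda^2}2\sum_k\operatorname{var}f_k(G)+O(\eta N+\sqrt N).$$

Integrate (5.13) over $[0,\theta_1]$ and insert the result into (5.7). The sums $\sum_k\operatorname{var}f_k(G)$ and $\sum_t\bar b_t^2$ are $O(N)$, with constants independent of $\theta_1$. Choose first $\theta_1$ close to one and then $\eta$ small. The term $O(\sqrt N)$ is at most $\rho N/2+C$, and the lemma follows. □

## 6. Proof of Proposition 3.1

We may assume that $4<\nu\le5$. By Fatou's lemma, we may also assume that there are finitely many indices $t$, all with $\pi_t>0$. Put

$$s=\beta_p/\sigma_p,\qquad\tau^2=n^{-\varepsilon}\sigma_p,\qquad\omega=n^{-2\varepsilon},\qquad L_t=\omega\tau/\sqrt{\pi_t}.$$

Then $\psi'(m)|s|^2=1$, so $|s|_1\le C\sqrt n$. By Lemma 3.1,

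$$\tau^2\ge cn^{-1/2-\varepsilon},\qquad|s|_1\tau^2\le Cn^{-\varepsilon}\log n,\qquad|s|_\infty\le C\min\Big(\frac1{\log n},\,n^\varepsilon\tau^2\log n\Big).\tag{6.1}$$

Since $\nu>4$, for small $\varepsilon$ and large $n$,

$$\sum_tL_t^{-\nu}\le Cn^{1-\nu/4+5\nu\varepsilon/2}\le n^{-\varepsilon}.\tag{6.2}$$

Let $\bar Z_t=Z_t1_{\{|Z_t|\le L_t\}}$. On the event in (3.2), $\bar Z_t=Z_t$ for all $t$. By Carathéodory's theorem, there is a finitely supported law with the same first four moments as $Z$. Let the $Z_t'$ be i.i.d. with this law.

A *hybrid* is a sequence of independent variables whose $t$th term is distributed as either $\bar Z_t$ or $Z_t'$. For large $n$, this term lies in $[-L_t,L_t]$. Below, $(Z_t)$ denotes an arbitrary hybrid and $W=UZ$. All bounds are uniform in the hybrid.

The $t$th term has mean $O(L_t^{1-\nu})$ and variance $1+O(L_t^{2-\nu})$. By (6.2), we have $|\mathrm EW_k|\le\tau$, and (2.2) holds with a larger constant after the terms are standardized. Lemma 4.1(b) and the Berry–Esseen bound are therefore available. Define

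$$T=\sum_ks_k\phi_\tau(W_k),\qquad\Theta=\sum_k\frac{|s_k|\tau^2}{|W_k|^2+\tau^2}.$$

Changing one variable within $[-L_t,L_t]$ changes $\Theta$ by at most a constant factor.

*Step 1: small ordinates.* Apply Lemma 4.1(b) with $\varsigma_k=\tau$ and $z_k=c|s_k|\tau^2\log^2n$. For small $c$, (6.1) gives $e^J\le n^{\varepsilon/2}$ and $\mathcal M\le1$, while $K\tau^2\to\infty$. Hence

$$\mathrm E\exp(c\,\Theta\log^2n)\le C.\tag{6.3}$$

Both $\tilde\epsilon_k$ and $\phi_{1/K}(W_k)$ differ from $\phi_\tau(W_k)$ by at most $C\tau^2\log n/(|W_k|^2+\tau^2)$. This is seen by considering $|W_k|\le\tau$ and $|W_k|>\tau$ separately. For each $D>0$ there is thus a constant $C_D$ such that, with probability $1-O(n^{-D})$,

$$\Big|T-\sum_ks_k\tilde\epsilon_k\Big|+\Big|T-\sum_ks_k\phi_{1/K}(W_k)\Big|\le C_D.\tag{6.4}$$

*Step 2: the influence of one variable.* Fix $t$ and put $T_1=L_t\partial_tT$. We show that

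$$\|T_1\|_q\le C_qn^{-\varepsilon}\qquad\text{for every }q\ge2.\tag{6.5}$$

Consider first the mean. For a unit vector $e$, the function $\langle w,e\rangle_+e^{-v|w|^2}$ is log-concave, so its upper level sets are convex. It is bounded by $v^{-1/2}$. By (2.3) and the Berry–Esseen bound, $\mathrm ED\phi_\tau(W_k)$ is within $Cn^{-1/2}/\tau$ of its Gaussian counterpart. That counterpart is $O(\tau)$, since $D\phi_\tau$ is odd, $|D\phi_\tau(w)|\le2/|w|$ and $|\mathrm EW_k|\le\tau$. Therefore

$$|\mathrm ET_1|\le C\omega|s|_1(n^{-1/2}+\tau^2)\le C\omega .$$

Let $\mathrm E_j$ and $\operatorname{var}_j$ refer to the $j$th variable alone. The Doob martingale of $T_1$ has increments $\mathrm E[T_1-\mathrm E_jT_1\mid Z_i,\,i\le j]$. The martingale Rosenthal inequality and the convexity lemma (Burkholder 1973, Sections 21 and 16), together with Doob's inequality, give

$$\|T_1-\mathrm ET_1\|_q\le C_q\Big\|\Big(\sum_j\operatorname{var}_jT_1\Big)^{1/2}\Big\|_q+C_q\Big\|\max_j|T_1-\mathrm E_jT_1|\Big\|_q .$$

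By (2.3), the maximum is at most $C\omega\Theta$. Also

$$\sum_j(\partial_jT_1)^2\le C\omega^2|s|_\infty\tau^{-2}\Theta,\qquad\sup_{|Z_j|\le L_j}|\partial_j^2T_1|\le C\omega\pi_j\tau^{-2}\Theta .$$

A Taylor expansion in $Z_j$, using its bounded fourth moment, now yields

$$\sum_j\operatorname{var}_jT_1\le C\omega^2|s|_\infty\tau^{-2}\Theta+C\omega^2\frac{\Theta^2}{n\tau^4}\sum_j\pi_j(1+Z_j^2).$$

The last sum has independent bounded terms and a bounded mean, so all its moments are bounded. Thus (6.5) follows from (6.1) and (6.3).

For $2\le j\le5$, we have $L_t^j|\partial_t^jT|\le C\omega^2\Theta$ throughout $|Z_t|\le L_t$. Combining this with (6.5), we see that for every $D$, with probability $1-O(n^{-D})$,

$$\max_{1\le j\le5}\ \sup_{|Z_t|\le L_t}L_t^j|\partial_t^jT|\le1.\tag{6.6}$$

The left-hand side of (6.6) is always at most $C|s|_1\le C\sqrt n$.

*Step 3: replacement.* Let $\zeta$ be a fixed smooth function with values in $[0,1]$, equal to zero on $(-\infty,-1]$ and to one on $[0,\infty)$. For $y\in\mathbb R$, replace $\bar Z_t$ by $Z_t'$ in $\mathrm E\zeta(T-y)$. Expand in this variable at zero, to order four.

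For $j\le4$, we have $L_t^{-j}|\mathrm E\bar Z_t^j-\mathrm EZ_t'^{\,j}|\le CL_t^{-\nu}$. For the remainder, $L_t^{-5}\mathrm E(|\bar Z_t|^5+|Z_t'|^5)\le CL_t^{-\nu}$. When (6.6) holds, $T$ varies by at most 2 over $|Z_t|\le L_t$, so all the derivatives vanish unless $T>y-3$. Consequently, for every $D$, the expectation changes by at most

$$CL_t^{-\nu}\{\bar F(y-3)+n^{-D}\},$$

where $\bar F(y)$ is the maximum of $\mathrm P(T>y)$ over all hybrids. Let $\mathrm P'$ be the law of $(Z_t')$. Summing over $t$ and using (6.2), we obtain

$$\bar F(y)\le\mathrm P'(T>y-1)+Cn^{-\varepsilon}\bar F(y-3)+Cn^{-D}.$$

Iterating about $D/\varepsilon$ times gives

$$\bar F(y)\le C\,\mathrm P'(T>y-C_D)+C_Dn^{-D}.\tag{6.7}$$

*Step 4: conclusion.* The variables $Z_t'$ are bounded. Put $\lambda=x\sqrt{\log K}$. Then $\lambda|s|_\infty\to0$ and $\sum_ks_k=0$. The second assertion of Proposition 2.1 and (2.4) show that, under $\mathrm P'$,

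$$\Lambda\Big(\lambda\sum_ks_k\phi_{1/K}(W_k)\Big)\le\Big(\frac12+o(1)\Big)\lambda^2 .$$

By Markov's inequality, $\mathrm P'(\sum_ks_k\phi_{1/K}(W_k)>\lambda-C)\le n^{-x^2/2+o(1)}$ for every fixed $C$. Combine this with (6.4) and (6.7), taking $D>x^2/2$. The same argument applies to $-s$, and (3.2) follows. □

## 7. Proofs of Lemmas 2.1 and 3.1

**Proof of Lemma 2.1.** For $1\le j\le mK$, let $e_j(t)=n^{-1/2}h_te^{itx_{2j}}1_{\{1\le t\le n\}}$. This sequence involves only the Fourier frequencies $x_{2j}$ and $x_{2j+1}$, both of which lie in $(0,\pi)$. The real and imaginary parts of the $e_j$ are therefore orthonormal and orthogonal to constants. They are the rows of $U^0$.

For $j$ in the $k$th block, put $v_j(t)=\sum_{t'}e_j(t')A_{t'-t}/A(y_k)$. The real and imaginary parts of the $v_j$ are the rows of $U$. With this definition, $|W_k|^2=2\bar I_k/f(y_k)$. Writing $\hat v(x)=\sum_tv(t)e^{-itx}$, we have

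$$\hat v_j(x)=\hat e_j(x)\frac{A(x)}{A(y_k)},\qquad|\hat e_j(x)|\le\frac{C\sqrt n}{(1+n|x-y_k|)^2}.$$

The bound is obtained by summing two geometric series, and distances are measured on the circle.

On $|x-y_k|\le y_k/2$, Assumption 1 gives $|A(x)/A(y_k)-1|\le C|x-y_k|/y_k$. On the complement,

$$\Big|\frac{A(x)}{A(y_k)}\Big|\le C\Big\{\Big(\frac{|x|}{y_k}\Big)^\delta+\Big(\frac{y_k}{|x|}\Big)^\delta\Big\},\qquad|\hat e_j(x)|\le Cn^{-3/2}(|x|+y_k)^{-2}.$$

Since $ny_k\asymp k$ and $\delta<1/2$, integration gives $\|\hat v_j-\hat e_j\|_{L^2}\le C/k$ and $\|\hat v_j\|_{L^1}\le Cn^{-1/2}$.

The first estimate gives the stated bound on $U-U^0$. It implies that $\|U-U^0\|_{\rm HS}\le C$, and hence that $\|\Gamma-I\|_{\rm HS}\le C$. Put $\pi_t=\max_k|u_{kt}|^2$. The second estimate gives $\pi_t\le C/n$. Also $\sum_t\pi_t\le C+2\|U-U^0\|_{\rm HS}^2\le C$.

For the lower bound on $\Gamma$, construct $\tilde U$ in the same way from the transfer function $1/\overline{A(x)}$. This function obeys the same estimates, so $\|\tilde U\|\le C$. In Parseval's formula for the inner products of $v_j$ with $\tilde v_l$ and with its conjugate, the two transfer functions cancel. It follows that $\tilde UU^{\mathsf T}=I$. Thus $|\xi|\le C|U^{\mathsf T}\xi|$ for all $\xi$, which is the required bound. □

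**Proof of Lemma 3.1.** Versions of the variance and bias bounds appear in Section 6 of IMS. We derive all the bounds from one formula.

We have $g(x)=\sum_{j\ge1}(2/j)\cos(jx)$. Also $\cos((2lK\pm j)y_k)=(-1)^l\cos(jy_k)$ and $\cos(Ky_k)=0$. The orthogonality of the discrete cosines gives

$$\beta_{p,k}=\frac2K\,\frac{\sum_{j=p}^{K-1}c_j\cos(jy_k)}{\sum_{j=p}^{K-1}c_j^2},\qquad c_j=\frac2j+2\sum_{l\ge1}(-1)^l\Big(\frac1{2lK+j}+\frac1{2lK-j}\Big).$$

Here $c_j-2/j=K^{-1}\varphi(j/K)$ for a fixed function $\varphi\in C^1[0,1]$. Hence, uniformly in $p\le\bar p$,

$$\sum_{j=p}^{K-1}c_j^2=(1+o(1))\sum_{j\ge p}\frac4{j^2}\asymp\frac1p .$$

This gives $\sigma_p^2\asymp p/n$. Since $\sum_j|c_j|\le C\log n$, it also gives $|\beta_{p,k}|\le Cp\log n/n$.

The maximum and the total variation of $(c_j)_{p\le j<K}$ are $O(1/p)$. Summation by parts bounds the numerator of $\beta_{p,k}$ by $C/(py_k)$. Hence $|\beta_{p,k}|\le C/k$.

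Next,

$$\sum_{k\le l}\cos(jy_k)=\frac{\sin(jl\pi/K)}{2\sin(j\pi/2K)}.$$

The sequence $c_j/\sin(j\pi/2K)$, $p\le j<K$, has maximum and total variation $O(K/p^2)$. The partial sums in $j$ of $\sin(jl\pi/K)$ are $O(K/l)$. A second summation by parts gives the bound on $\sum_{k\le l}\beta_{p,k}$.

Finally, $\sum_k\beta_{p,k}\cos(jy_k)$ vanishes for $j<p$. For every $j\ge p$, its absolute value is at most $\max_{p\le i<K}|c_i|/\sum_{i=p}^{K-1}c_i^2$, which is at most one for large $n$. Therefore $|b_p|\le\theta_p^*$. □
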